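# Nonconvex Optimization with a Small Hölder Exponent: An Exponential Improvement and a Sharp Threshold at $H/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a point with $\|f'(x)\|\le\epsilon$ for an unconstrained, possibly nonconvex function with initial gap $\Delta$, whose gradient is Hölder continuous with exponent $\nu\in(0,1]$ and constant $H$. Let $\kappa=H\Delta^\nu/\epsilon^{1+\nu}$. The known complexity bound $\kappa^{1/\nu}$ is optimal up to a factor that depends on $\nu$. We show that this factor is exponential in $1/\nu$. A deterministic Wolfe line search needs only $\mathrm{poly}(1/\nu)\,[1+(\kappa/\sqrt2)^{1/\nu}]$ evaluations of $f$ and $f'$. In high dimension, every randomized method needs $(\kappa/C)^{1/\nu}$ evaluations for an absolute constant $C$, and it needs exponentially many in $1/\nu$ for each fixed $\kappa>\sqrt2$. Consequently, as $\nu\to0$ with $H,\Delta,\epsilon$ fixed, the dimension-free complexity is polynomial in $1/\nu$ if $\epsilon\ge H/\sqrt2$ and exponential otherwise. For deterministic methods that do not use function values, the threshold is $H$ instead.

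**Keywords:** nonconvex optimization, uniformly optimal methods, Hölder continuous gradient, Wolfe line search, lower complexity bounds

## 1 Introduction

This paper concerns the problem
$$f^*:=\inf_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is differentiable, possibly nonconvex, and satisfies
$$f(0)-f^*\le\Delta,\qquad \|f'(x)-f'(y)\|\le H\|x-y\|^\nu\quad\forall x,y\in\mathbb R^n\tag{1.2}$$
for some $\nu\in(0,1]$. A point is *$\epsilon$-stationary* if $\|f'(x)\|\le\epsilon$, and a query at $x$ returns $f(x)$ and $f'(x)$. After rescaling $f$ and $x$, the difficulty of finding such a point depends only on $\nu$ and
$$\kappa:=H\Delta^\nu/\epsilon^{1+\nu}.$$
Let $N(\nu,\kappa)\ge1$ be the least $N$ with the following property. In every dimension there is a randomized method which, for each $f$ satisfying (1.2), queries an $\epsilon$-stationary point within $N$ queries with probability at least $1/2$. The method may know all the parameters.

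For convex problems, the accelerated level methods of Lan [9] and the universal method of Nesterov [11] are optimal at every smoothness level, including the nonsmooth case $\nu=0$. Ghadimi, Lan and Zhang [4] extended methods of this kind to nonconvex problems by adding a local search step and keeping the function values monotone. For $\Delta=1$, their nonconvex bound is $\mathcal O(\kappa^{1/\nu})$ in our notation. See also [2, 14]. Gradient descent with step length $(\epsilon/H)^{1/\nu}$ decreases $f$ by at least $\frac{\nu}{1+\nu}\epsilon(\epsilon/H)^{1/\nu}$ at each nonstationary point, which gives the explicit bound
$$N(\nu,\kappa)\le 1+(1+1/\nu)\,\kappa^{1/\nu}.\tag{1.3}$$
Carmon, Duchi, Hinder and Sidford [1] proved a matching lower bound for $\nu=1$. Recently Zhou, Liu and Suzuki [16] proved $N(\nu,\kappa)\ge c_\nu\kappa^{1/\nu}$ for each fixed $\nu$ and all large $\kappa$, already in dimension $\lceil4+3/\nu\rceil$. Their theorem does not quantify $c_\nu$, or how large $\kappa$ must be.

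These results leave open how far the nonconvex bound can be improved *uniformly* in the smoothness level. The framework of [4] includes $\nu=0$, but its nonconvex bound degenerates there. For small $\nu$, constants cannot be ignored: a ten percent change in $H$ changes (1.3) by a factor exponential in $1/\nu$. The hardness results for Lipschitz functions [7, 8, 15] show that small gradients are difficult to find. They do not say at which fraction of $H$ the difficulty begins.

We make three contributions.

First, we show that a Wolfe line search replaces $\kappa$ in (1.3) by $\kappa/\sqrt2$, at the price of a factor polynomial in $1/\nu$ (Corollary 2). It can be used as the local search step of [4] for problem (1.1). No deterministic method that sees only gradients can obtain this gain (Proposition 3).

Second, we prove that $\sqrt2$ is the exact threshold. If $\kappa=\sqrt2\,e^\lambda$ with $\lambda>0$, then
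$$N(\nu,\kappa)\ge\tfrac14\exp\big(c\min\{\lambda,\lambda^2\}/\nu\big)$$
for an absolute constant $c>0$ (Theorem 6). This is our main result. Its hard instance has an exponentially long chain of hidden directions, although all its gradients have almost the same length and no two of them form an angle much above $90^\circ$.

Third, we prove that $N(\nu,\kappa)\ge(\kappa/C)^{1/\nu}$ for all $\nu$ and $\kappa$, with $C$ absolute (Theorem 9). So for $\kappa\ge\sqrt2$, the bound $\kappa^{1/\nu}$ can be improved by a factor $2^{1/(2\nu)}/\mathrm{poly}(1/\nu)$, and by no more than $C^{1/\nu}$. Both lower bounds are proved in high dimension, so they do not imply the fixed-dimension result of [16].

Section 2 treats the line search. Section 3 establishes the threshold, and Section 4 gives the lower bound for large $\kappa$.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$. Inequalities between vectors hold entrywise. The symbol $\mathbb S_+$ denotes the set of nonnegative unit vectors of the appropriate dimension. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

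## 2 A local search step with an exponentially better bound

This section shows that function values allow much longer steps than the one behind (1.3). The following method stops as soon as any queried point is $\epsilon$-stationary.

**Algorithm 1** (Wolfe local search)

Input: $\epsilon>0$, $\gamma\in(0,1/4]$ and $t_0>0$. Set $x_0=0$ and $k=1$.

1. Query $x=x_{k-1}$. Set $d=-f'(x)/\|f'(x)\|$, $l=0$, $u=\infty$ and $t=t_{k-1}$.
2. Query $x+td$.
   - If $f(x+td)>f(x)-\gamma\epsilon t$, set $u=t$.
   - Otherwise, if $\langle f'(x+td),d\rangle<-2\gamma\epsilon$, set $l=t$.
   - Otherwise, accept $t_k=t$ and go to step 4.
3. Set $t=2l$ if $u=\infty$, and $t=(l+u)/2$ otherwise. Go to step 2.
4. Choose any $x_k$ with $f(x_k)\le f(x+t_kd)$. Increase $k$ by one and go to step 1.

Two features of Algorithm 1 deserve comment. First, the acceptance test is a form of Wolfe's conditions [12], and the bracketing is classical [10]. Bisection is used for a related purpose in nonsmooth optimization [6]. What is new here is only the observation (2.2) below.

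Second, step 4 accepts any better point, as the framework of [4] requires. The search can therefore replace Step 2 of their parameter-free accelerated method. Their iteration bound for convex $f$ is unaffected, because its proof uses only that the new iterate is no worse than the accelerated one.

**Theorem 1.** *Under (1.2), Algorithm 1 stops after at most*
$$\frac5\nu\log_2\frac2\gamma\left[1+\frac1\gamma\Big(\frac{\kappa}{\sqrt{2-4\gamma}}\Big)^{1/\nu}\right]+\Big|\log_2\frac{\Delta}{\gamma\epsilon t_0}\Big|\tag{2.1}$$
*queries in steps 1 and 2.*

*Proof.* Put
$$r=\big(\sqrt{2-4\gamma}\,\epsilon/H\big)^{1/\nu},\qquad s=(\gamma\epsilon/H)^{1/\nu},\qquad W=\Delta/(\gamma\epsilon).$$

Suppose that $t_k$ is accepted, and let $g=f'(x)$ and $g^+=f'(x+t_kd)$. Both have norm greater than $\epsilon$, and $\langle g^+,g\rangle\le2\gamma\epsilon\|g\|\le2\gamma\|g\|^2$. Hence
$$H^2t_k^{2\nu}\ge\|g^+-g\|^2\ge\|g^+\|^2+(1-4\gamma)\|g\|^2>(2-4\gamma)\epsilon^2.\tag{2.2}$$
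So $t_k>r$. The step decreases $f$ by at least $\gamma\epsilon t_k$, so there are $K\le1+W/r$ searches.

Within a search, let $\phi(t)=f(x+td)-f(x)+\gamma\epsilon t$. We always have $\phi(l)\le0$ and $\phi'(l)<-\gamma\epsilon$. In particular, $l\le W$. If $u<\infty$, then $\phi(u)>0$, so $\phi'$ is positive somewhere in $(l,u)$, and (1.2) gives $u-l>s$. Thus every search is finite. Define $t_K$ as the final value of $l$ in the last search. Then $\sum_{k=1}^Kt_k\le W$.

Let $m=\max\{t_{k-1},t_k\}$. Search $k$ makes at most $2+\log_2(m/t_{k-1})$ trials while $u=\infty$. When $u$ becomes finite we have $u-l\le m$, so at most $1+(\log_2(m/s))_+$ further trials follow. Include step 1 and use $\log_2y\le y$. For $k\ge2$ we have $t_{k-1}>r>s$, and the number of queries is at most
$$4+2\log_2(r/s)+2(t_{k-1}+t_k)/r.$$
For $k=1$ it is at most $4+\log_2(r/s)+W/r+|\log_2(W/t_0)|$. The total is therefore at most
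$$(1+W/r)\big(9+2\log_2(r/s)\big)+|\log_2(W/t_0)|.$$
The quantity $\nu^{-1}\log_2(2/\gamma)$ is at least $3$ and at least $\log_2(r/s)$. Since $W/r=\gamma^{-1}(\kappa/\sqrt{2-4\gamma})^{1/\nu}$, we obtain (2.1). ∎

A fixed small $\gamma$ gives a base arbitrarily close to $\sqrt2$ without knowledge of $\nu$, $H$ or $\Delta$. Tuning $\gamma$ gives $\sqrt2$ itself.

**Corollary 2.** *For all $\nu\in(0,1]$ and $\kappa>0$,*
$$N(\nu,\kappa)\le\frac5\nu\log_2\frac8\nu\left[1+\frac6\nu\Big(\frac\kappa{\sqrt2}\Big)^{1/\nu}\right].$$

*Proof.* Take $\gamma=\nu/4$ and $t_0=\Delta/(\gamma\epsilon)$ in Theorem 1, and use $(1-\nu/2)^{1/\nu}\ge1/2$. ∎

Without function values or randomness, (1.3) is essentially tight within a factor of two, uniformly in $\nu$. The next argument is the resisting oracle of Chewi, Bubeck and Salim [3], which Zhou and Suzuki [17] extended to Hölder classes. We only keep track of the constant.

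**Proposition 3.** *In every dimension, a deterministic method that receives only gradients needs at least $\frac12[(1+1/\nu)\kappa^{1/\nu}-1]$ queries in the worst case.*

*Proof.* It suffices to use functions of one coordinate. Normalize $H=\epsilon=1$, so that $\Delta=\kappa^{1/\nu}$. Let $N$ be smaller than the stated number, and answer the first $N$ queries with $-\mu$, where $\mu>1$. Let $P$ consist of these query points together with $(-\infty,0]$.

The function with $f'(x)=-\mu+\operatorname{dist}(x,P)^\nu$ is consistent with the answers and has Hölder constant $1$. Moreover,
$$f(0)-f^*\le\int_0^\infty\big(\mu-\operatorname{dist}(x,P)^\nu\big)_+dx\le(2N+1)\frac{\nu}{1+\nu}\,\mu^{1+1/\nu}.$$
This is at most $\Delta$ when $\mu$ is close to $1$. ∎

## 3 The threshold $\sqrt2$

We now prove that no method can move the threshold in Corollary 2. Subsection 3.1 reduces the task to constructing one function, and Subsection 3.2 constructs it.

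### 3.1 From chains to lower bounds

Call $F:\mathbb R^T\to\mathbb R$ a *chain* if, for every $k\le T$,
$$F(z)=F(z_1,\dots,z_k,0,\dots,0)\quad\text{whenever }|z_i|\le1\text{ for all }i\ge k.$$
The following reduction uses the random rotation method of [1, 13]. We include a proof because we cannot afford to lose a constant factor in $\kappa$.

**Lemma 4.** *Let $F:\mathbb R^T\to\mathbb R$ be a Lipschitz continuous, differentiable chain. Suppose that $F(0)-\inf F\le D$ and that $F'$ is $\nu$-Hölder with constant $h$. Suppose also that, for some $\sigma>0$ and $E<\infty$,*
$$\|F'(z)\|\ge\sigma\quad\text{and}\quad\langle F'(z),z\rangle\ge-E\qquad\text{whenever }|z_T|\le1.\tag{3.1}$$
*Then $N(\nu,\kappa)>T$ for every $\kappa>hD^\nu/\sigma^{1+\nu}$.*

*Proof.* Assume that $F(0)=0$, and let $G\ge\sigma$ be a Lipschitz constant of $F$. Choose two smooth functions:

- $\zeta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, with $|\zeta'|\le2$;
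- $\xi$, convex, equal to $0$ on $[0,1]$, with $\xi'=8G$ on $[2,\infty)$.

For $R>0$ and an $n\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, set
$$f_U(x)=\zeta(\|x\|/R)\,F(U^\top x)+R\,\xi(\|x\|/R).$$
Then $f_U(0)-\inf f_U\le D$, and
$$f_U'(x)=\zeta\,UF'(U^\top x)+\big[\zeta'F(U^\top x)/R+\xi'\big]\frac{x}{\|x\|}.$$
Note that $|F(U^\top x)|\le3GR$ wherever $\zeta'\ne0$. The last term therefore has size $\mathcal O(G)$ and Lipschitz constant $\mathcal O(G/R)$. Also, $\zeta(\|x\|/R)$ lies in $[0,1]$ and is $2/R$-Lipschitz. Hence $f_U'$ has Hölder constant $h+\mathcal O(GR^{-\nu})$.

If $\|x\|\ge2R$, the radial derivative of $f_U$ is at least $8G-6G-G\ge\sigma$. If $\|x\|\le2R$ and $|\langle u_T,x\rangle|\le1$, then (3.1) gives $\|f_U'(x)\|^2\ge\sigma^2-16GE_+/R$, because $\xi'$ vanishes for $\|x\|\le R$. We can thus fix $R$ large, $\epsilon<\sigma$ and $H>h$, independently of $n$ and $U$, so that $HD^\nu/\epsilon^{1+\nu}=\kappa$, each $f_U$ satisfies (1.2) with $\Delta=D$, and none of these points is $\epsilon$-stationary.

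Draw $U$ uniformly. Let $f_U^k$ be defined like $f_U$, with $F(z)$ replaced by $F(z_1,\dots,z_k,0,\dots,0)$. Run a given method, answering its $k$-th query $x_k$ according to $f_U^k$. Then $x_k$ depends only on the random seed and $u_1,\dots,u_{k-1}$. Conditionally on these, each $u_i$ with $i\ge k$ is a uniform unit vector in a subspace of dimension greater than $n-T$. By Chebyshev's inequality,
$$\Pr\big(\|x_k\|\le3R,\ |\langle u_i,x_k\rangle|\ge1\big)\le9R^2/(n-T).$$
For large $n$, with probability greater than $1/2$, none of these events occurs for $k\le i\le T$. In that case $f_U=f_U^k$ near $x_k$ for each $k\le T$, by the chain property. The run then agrees with the run on $f_U$, and none of its first $T$ queries is $\epsilon$-stationary. Averaging over $U$ completes the proof. ∎

### 3.2 A chain whose gradients are almost nonnegative unit vectors

Any two points of $\mathbb S_+$ are at distance at most $\sqrt2$. We therefore look for a chain whose gradients all lie near $\mathbb S_+$.

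The building block is a function of two variables whose gradient turns slowly from $(1,0)$ to $(0,1)$ as the distance from the origin grows. Such logarithmic spirals are familiar from John's work on almost isometric maps [5]. We will nest the block about $1/\nu$ times, so its errors must not add up. This is achieved by a correction that is exact along the coordinate axes.

Write $w=(a,b)$. Fix a function $\rho$ that is smooth on $\mathbb R^2\setminus\{0\}$ and positively homogeneous of degree one, with $\|w\|_\infty\le\rho(w)\le2\|w\|_\infty$. Require that $\rho(w)=\|w\|_\infty$ whenever $|a|\le|b|/2$ or $|b|\le|a|/2$. Such a function is obtained by interpolating between $\|w\|_\infty$ and $\|w\|$ near the diagonals.

Fix also a smooth function $\vartheta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\vartheta'\le2$. For $\eta\in(0,1)$, put
$$\theta(t)=\frac\pi2\,\vartheta\Big(\frac\eta4\ln\frac t4\Big),\qquad M=4e^{4/\eta}.$$
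Then $\theta=0$ on $[0,4]$, $\theta=\pi/2$ on $[M,\infty)$, $0\le\theta'(t)\le\eta/t$, and $|\theta''(t)|\le C/t^2$. Define
$$e(t)=(\cos\theta(t),\sin\theta(t)),\qquad V(t)=\int_0^te(s)\,ds-te(t),$$
$$\Phi(w)=\langle w,e(\rho(w))\rangle+\langle\rho'(w),V(\rho(w))\rangle.$$
We write $\Phi_a$ and $\Phi_b$ for the partial derivatives, and abbreviate $\theta=\theta(\rho(w))$.

**Lemma 5.** *The function $\Phi$ is smooth, and the following hold with an absolute constant $K\ge1$.*

a) *$\Phi(w)=a$ if $\|w\|_\infty\le2$.*

b) *$\|\Phi'(w)-e(\rho)\|\le K\eta\min\{1,M/\rho\}$ and $\|\Phi''(w)\|\le K$.*

c) *$|\Phi(w)-b|\le KM$ and $|\langle\Phi'(w),w\rangle-b|\le KM$.*

d) *If $|a|<|b|/2$, then $\Phi_a=\cos\theta$ and $|\Phi_b-\sin\theta|\le\frac\eta2\sin\theta$. If $|b|<|a|/2$, then $\Phi_b=\sin\theta$ and $|\Phi_a-\cos\theta|\le\frac\eta2\cos\theta$.*

*Proof.* On $[0,4]$ we have $e=(1,0)$ and $V=0$. This gives a) and smoothness at the origin.

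The derivative $V'(t)=-te'(t)$ has norm at most $\eta$ and vanishes outside $[4,M]$. Hence $\|V(t)\|\le\eta\min\{t,M\}$. Differentiation gives
$$\Phi'=e(\rho)+\langle w,e'(\rho)\rangle\rho'+\rho''V(\rho)+\langle\rho',V'(\rho)\rangle\rho'.$$
By homogeneity, the $i$-th derivative of $\rho$ is $\mathcal O(\rho^{1-i})$. This proves the first bound in b). Differentiating once more produces only terms of order $1/\rho$, and $\Phi''=0$ where $\rho\le4$. This proves the second.

For $\rho\le M$, all quantities in c) are $\mathcal O(M)$. For $\rho\ge M$ we have $e=(0,1)$, and c) follows from the bound on $V$ and from b).

Finally, if $|a|<|b|/2$, then $\rho=|b|$ and $\rho'=(0,\operatorname{sgn}b)$, so
$$\Phi(a,b)=a\cos\theta(|b|)+\int_0^b\sin\theta(|s|)\,ds.$$
Thus $\Phi_a=\cos\theta$ and $\Phi_b=(1-a\theta'(|b|)\operatorname{sgn}b)\sin\theta$, where $|a\theta'(|b|)|\le\eta/2$. The other case is symmetric. ∎

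Our main result follows by nesting $\Phi$ along a binary tree.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $\nu\in(0,1]$ and $\lambda>0$,*
$$N(\nu,\sqrt2\,e^\lambda)\ge\tfrac14\exp\big(c\min\{\lambda,\lambda^2\}/\nu\big).$$

*Proof.* Let $\eta\le1/(10K)$, $Q=6KM$ and $D_j=Q^j$. Define $F_j:\mathbb R^{2^j}\to\mathbb R$ by $F_0(z)=z$ and
$$F_{j+1}(z^1,z^2)=D_j\Phi(a,b),\qquad a=F_j(z^1)/D_j,\quad b=F_j(z^2)/D_j.$$
Write $\operatorname{err}(g)=\operatorname{dist}(g,\mathbb S_+)$. We prove the following by induction on $j$.

1. $\operatorname{err}(F_j'(z))\le4K\eta$ for all $z$.
2. $\operatorname{err}(F_j'(z))\le\eta D_j/|F_j(z)|$ if $|F_j(z)|\ge D_j$.
3. $F_j$ is a chain, and $|F_j(z)|\le D_j$ if the last coordinate of $z$ lies in $[-1,1]$.
4. $|\langle F_j'(z),z\rangle-F_j(z)|\le D_j$ and $\|F_j''(z)\|\le4K(2^j-1)$ for all $z$.

All four hold for $j=0$. Assume them for $j$. Let $g_i=F_j'(z^i)$, let $v_i$ be a nearest point of $\mathbb S_+$ to $g_i$, and set
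$$g=F_{j+1}'(z)=(\Phi_ag_1,\Phi_bg_2),\qquad v=(v_1\cos\theta,\ v_2\sin\theta)\in\mathbb S_+.$$
Note that $\|g_i\|$, $|\Phi_a|$ and $|\Phi_b|$ are all at most $2$.

*Property 1.* There are three cases.

If $|a|,|b|\le2$, then $g=(g_1,0)$, and the bound is inherited.

If $|a|,|b|\ge1$, then $\|g_i-v_i\|\le\eta$ by property 2. Lemma 5.b) gives $\|g-v\|\le2K\eta+\eta$.

In the remaining case, one of $|a|,|b|$ is below $1$ and the other exceeds $2$. Suppose that $|a|<1$ and $|b|>2$; the other possibility is symmetric. Then $\|g_2-v_2\|\le\eta$ by property 2, and Lemma 5.d) gives
$$\|g-v\|^2\le(4K\eta)^2\cos^2\theta+(2\eta)^2\sin^2\theta\le(4K\eta)^2.\tag{3.2}$$

*Property 2.* If $|F_{j+1}|\ge D_{j+1}$, then $|\Phi|\ge Q$. By Lemma 5.c), $\rho\ge|b|\ge|\Phi|/2\ge M$. Hence $v=(0,v_2)$, and
$$\|g-v\|\le\frac{2K\eta M}{|b|}+\frac{\eta}{|b|}\le\frac{\eta Q}{|\Phi|}=\frac{\eta D_{j+1}}{|F_{j+1}|}.$$

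*Property 3.* If the last coordinate lies in $[-1,1]$, then $|b|\le1$, so $|\Phi|\le1+KM\le Q$. Now suppose that $|z_i|\le1$ for all $i\ge k$. If $k\le2^j$, then $|a|,|b|\le1$, so $F_{j+1}(z)=F_j(z^1)$ and the chain property of $F_j$ applies. If $k>2^j$, we apply it to $F_j(z^2)$.

*Property 4.* The quantity $\langle g,z\rangle-F_{j+1}(z)$ equals
$$\Phi_a\big(\langle g_1,z^1\rangle-F_j(z^1)\big)+\Phi_b\big(\langle g_2,z^2\rangle-F_j(z^2)\big)+D_j\big(\langle\Phi',w\rangle-\Phi\big).$$
Its absolute value is at most $(4+2KM)D_j\le D_{j+1}$. The chain rule also gives $\|F_{j+1}''\|\le2\sup\|F_j''\|+4K$. This completes the induction.

To obtain a function that is bounded below, fix $J\ge0$ and set
$$F=\psi(F_J),\qquad \psi(t)=\int_0^t\min\{1,(2+s/D_J)_+\}\,ds.$$
Then $F$ is a Lipschitz chain of length $T=2^J$ with $F(0)-\inf F\le2D_J$. Since $\psi(t)=t$ for $t\ge-D_J$, condition (3.1) holds with $\sigma=1-4K\eta$ and $E=2D_J$.

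Each gradient of $F$ is within $4K\eta$ of a vector $tv$ with $t\in[0,1]$ and $v\in\mathbb S_+$. Any two such vectors are at distance at most $\sqrt2$. Together with property 4, this gives
$$\|F'(z)-F'(\bar z)\|\le\min\big\{\sqrt2+8K\eta,\ 4K2^J\|z-\bar z\|\big\}.$$
So $F'$ is $\nu$-Hölder with constant $h=(\sqrt2+8K\eta)(4K2^J)^\nu$. Since $\ln Q=\mathcal O(1/\eta)$, there is an absolute constant $C_0$ with
$$\frac{h(2D_J)^\nu}{\sigma^{1+\nu}}\le\sqrt2\,\exp\Big(C_0\eta+\frac{C_0\nu(J+1)}{\eta}\Big).$$

Choose $\eta=\min\{1/(10K),\lambda/(3C_0)\}$, and let $y=\lambda\eta/(3C_0\nu)$. If $y\ge1$, take $J+1=\lfloor y\rfloor$. The right-hand side is then at most $\sqrt2\,e^{2\lambda/3}$, and Lemma 4 gives $N>2^J\ge2^y/4$. If $y<1$, the same bound follows from $N\ge1$. ∎

**Corollary 7.** *Fix $H,\Delta,\epsilon>0$ and let $\nu\to0$.*

a) *If $\epsilon\ge H/\sqrt2$, then $N(\nu,\kappa)=\mathcal O(\nu^{-2}\log(1/\nu))$, and a deterministic method attains this bound.*

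b) *If $\epsilon<H/\sqrt2$, then $\ln N(\nu,\kappa)=\Theta(1/\nu)$.*

c) *For deterministic methods that receive only gradients, the complexity is $\mathcal O(1/\nu)$ if $\epsilon\ge H$ and exponential in $1/\nu$ if $\epsilon<H$.*

*Proof.* We have $\kappa^{1/\nu}=(\Delta/\epsilon)(H/\epsilon)^{1/\nu}$, and $\kappa\to H/\epsilon$. Part a) follows from Corollary 2. Part b) follows from Corollary 2 and Theorem 6. Part c) follows from (1.3) and Proposition 3. ∎

We point out two aspects of these results. First, the proof of Theorem 6 rests on (3.2): a level introduces new error only in proportion to the weight that it removes from the old error. With an additive error at each level, the construction could be nested only $\mathcal O(1/\eta)$ times.

Second, for $H/\sqrt2\le\epsilon<H$, function values separate polynomial from exponential complexity for deterministic methods, with an upper bound that holds in every dimension.

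## 4 A lower bound with an absolute constant in the base

Theorem 6 locates the threshold, but for large $\kappa$ it gives only $\kappa^{c/\nu}$. In this section we recover the full exponent $1/\nu$.

We again join two copies of a chain at each level. This time we allow steep gradients, so that the objective gap grows by a factor only slightly above $2$ per level. Zhou, Liu and Suzuki [16] also use a recursion in which the connections take up a vanishing share of each level. The additional requirement here is that no constant factor be lost in the gradient bounds from one level to the next.

Let $S(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then
$$S'=\pi\sqrt{S(1-S)},\qquad p^2+\pi^2p(1-p)\ge1\quad\text{for }p\in[1/8,1].\tag{4.1}$$
Define
$$G_j=9\cdot2^{j\nu/3},\qquad D_0=9,\qquad R_j=D_j/G_j,\qquad D_{j+1}=2D_j+9R_j.$$
Thus $R_0=1$ and $3/2\le R_{j+1}/R_j\le3$. Moreover,
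$$D_j=9\cdot2^j\prod_{i<j}\big(1+\tfrac12\,2^{-i\nu/3}\big)\le9\cdot2^je^{3/\nu}.\tag{4.2}$$

Put $\tau_j(s)=\min\{1,(4-2s/R_j)_+\}$, and start from
$$A_0(y)=\int_y^\infty\min\{(s+3)_+,\tau_0(s)\}\,ds.$$
Given $A_j$ on $\mathbb R^{2^j}$, write $R=R_j$, $D=D_j$ and $G=G_j$. Let $y_1$ and $y_2$ be the last coordinates of $z^1$ and $z^2$, and set
$$q=S\Big(\frac{y_1-R}{2R}\Big),\qquad p=1-S\Big(\frac{2(y_2-R)}R\Big),\qquad \ell=\int_{y_2}^\infty\min\{4(s/R-1)_+,\tau_{j+1}(s)\}\,ds.$$
Then define
$$B=A_j(z^1)+(1-q)(D+2R)+qA_j(z^2)+R,\qquad A_{j+1}(z^1,z^2)=pB+\ell.\tag{4.3}$$
The factor $q$ switches the second copy on once the first is finished. The factor $p$ replaces both copies by a function of $y_2$ alone.

**Lemma 8.** *The functions $A_j$ have the following properties, where $y$ denotes the last coordinate.*

a) *$A_j$ is a continuously differentiable chain with values in $[0,D_j]$. It is nonincreasing in each coordinate, and $\partial_iA_j=0$ where $z_i\ge3R_j$.*

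b) *$A_j(z)=\int_y^\infty\tau_j(s)\,ds$ if $y\ge R_j$.*

c) *$\|A_j'(z)\|\ge1$ if all $z_i\ge-2$ and $y\le3R_j/2$.*

d) *$\|A_j'(z)\|\le20G_j$ for all $z$.*

e) *$A_j'$ is $\nu$-Hölder with an absolute constant.*

*Proof.* Parts a)–d) hold for $j=0$. Assume them for $j$. Primes on $q$, $p$ and $\ell$ denote derivatives in $y_1$ or $y_2$.

We first show a) and b). We have $R\le B\le2D+3R$ and $0\le\ell\le2R_{j+1}\le6R$, which gives the range. Monotonicity and the statement about $\partial_i$ follow from (4.3), because $A_j(z^2)\le D$.

If $y_2\le1$, then $p=1$ and $\ell$ is constant. If also $y_1\le1$, then $q=0$, and $A_{j+1}$ equals $A_j(z^1)$ plus a constant. The chain property now follows as in the proof of Theorem 6. If $y_2\ge R_{j+1}\ge3R/2$, then $p=0$, which gives b).

Next we show c). All the vectors added below are nonpositive, so the squared norm of a sum is at least the sum of the squared norms.

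We claim that $\|B'\|\ge1$ when $y_2\le3R/2$. If $y_1\le3R/2$, this follows from the term $A_j(z^1)$. Otherwise $q\ge S(1/4)>1/8$, and (4.1) gives
$$\|B'\|^2\ge q^2+(2Rq')^2=q^2+\pi^2q(1-q)\ge1.$$
If $y_2\le5R/4$, then $p\ge1/2$, and therefore
$$\|A_{j+1}'\|^2\ge p^2+(Rp')^2=p^2+4\pi^2p(1-p)\ge1.$$
If $5R/4\le y_2\le3R_{j+1}/2$, then $\ell'=-1$. This proves c).

For d), note that $B\le3D$, $|p'|\le2\pi\sqrt{1-p}/R$ and $|\ell'|\le2\sqrt{1-p}$. There are three cases.

- If $y_1\le R$, then $q=q'=0$, and
$$\|A_{j+1}'\|^2\le p^2(20G)^2+(1-p)(6\pi G+2)^2\le(20G)^2.$$
- If $y_1\ge R$ and $y_2\le R$, then $p=1$ and $p'=\ell'=0$. By b), the first copy contributes only $-\tau_j(y_1)$, which vanishes unless $q\le1/2$. Hence
$$\|A_{j+1}'\|^2\le q^2(20G)^2+(1-q)\big(\sqrt2+\tfrac\pi2(G+2)\big)^2\le(20G)^2.$$
- If $y_1,y_2\ge R$, only the derivatives in $y_1$ and $y_2$ are nonzero. They are bounded by $1+\frac\pi4(G+2)$ and $2+3\pi G$, whose sum is below $20G$.

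It remains to show e). Let $\omega_j(\delta)$ be the supremum of $\|A_j'(z)-A_j'(\bar z)\|$ over $\|z-\bar z\|\le\delta$. By (4.3),
$$A_{j+1}'=\big(pA_j'(z^1),\ pqA_j'(z^2)\big)+v,$$
where the only nonzero entries of $v$ are $-pq'(D+2R-A_j(z^2))$ and $p'B+\ell'$. By d), $v$ is $\mathcal O(G/R)$-Lipschitz. The weights $p$ and $pq$ are $\mathcal O(1/R)$-Lipschitz. So when comparing two points at distance at most $\delta$, we may freeze the weights at either point, with error $\mathcal O(G\delta/R)$.

If $q=0$ at one of the points, we freeze them there, and only the first copy contributes. Otherwise $y_1>R$ at both points, and by b) the first copy contributes at most $2\delta/R$. In either case,
$$\omega_{j+1}(\delta)\le\omega_j(\delta)+CG_j\delta/R_j.$$
The ratios $G_j/R_j$ decrease at least by the factor $2^{1/3}/(3/2)<1$ at each step. Hence $\omega_J(\delta)\le\omega_j(\delta)+CG_j\delta/R_j$ for all $j\le J$.

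For $\delta\le1$, take $j=0$ to obtain $\omega_J(\delta)\le C\delta\le C\delta^\nu$. For $\delta>1$, let $j$ be the first index with $R_j\ge\delta$, or $j=J$ if $R_J<\delta$. Then $R_j\le3\delta$, and d) gives $\omega_J(\delta)\le CG_j$. Since $R_j\ge(3/2)^j\ge2^{j/3}$, we have $G_j\le9R_j^\nu\le27\delta^\nu$. This proves e). ∎

**Theorem 9.** *There is an absolute constant $C$ such that $N(\nu,\kappa)\ge(\kappa/C)^{1/\nu}$ for all $\nu\in(0,1]$ and $\kappa>0$.*

*Proof.* Let $T=2^J$. Let $d(z)$ be the distance from $z$ to $\{z: z_i\ge-1\ \forall i\}$, and set
$$P(z)=\int_0^{d(z)}\min\{1,s\}\,ds,\qquad F=A_J+P.$$
The function $P$ is convex and nonincreasing in each coordinate. Its gradient is $1$-Lipschitz, has norm $\min\{1,d(z)\}$, and satisfies $\langle P'(z),z\rangle\ge0$. Changing a coordinate within $[-1,1]$ does not change $P$. Hence $F$ is a Lipschitz chain with $F(0)-\inf F\le D_J$, and $F'$ is $\nu$-Hölder with an absolute constant.

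Suppose that $|z_T|\le1$. If all $z_i\ge-2$, then $\|A_J'(z)\|\ge1$. Otherwise $\|P'(z)\|=1$. Both gradients are nonpositive, so $\|F'(z)\|\ge1$. Parts a) and d) of Lemma 8 give $\langle F'(z),z\rangle\ge-60G_JR_J\sqrt T$. Thus (3.1) holds with $\sigma=1$.

By Lemma 4 and (4.2), $N(\nu,\kappa)>2^J$ whenever $\kappa>C_12^{J\nu}$, with $C_1$ absolute. If $\kappa>C_1$, the largest such $J$ gives
$$N(\nu,\kappa)>\tfrac12(\kappa/C_1)^{1/\nu}\ge\big(\kappa/(2C_1)\big)^{1/\nu}.$$
If $\kappa\le C_1$, the claim follows from $N\ge1$. ∎

Combining Theorem 9 with Corollary 2, we obtain for all $\nu\in(0,1]$ and $\kappa\ge\sqrt2$
$$\Big(\frac\kappa C\Big)^{1/\nu}\le N(\nu,\kappa)\le\frac{35}{\nu^2}\log_2\frac8\nu\,\Big(\frac\kappa{\sqrt2}\Big)^{1/\nu}.\tag{4.4}$$

## 5 Concluding remarks

The nonconvex bound of [4] has the right exponent for each fixed $\nu$, but it is not optimal uniformly in $\nu$. For unconstrained problems it can be improved by a factor exponential in $1/\nu$, and (4.4) shows that no faster growth of this factor is possible. As the gradient approaches the nonsmooth limit, the smallest gradient norm attainable at dimension-free cost polynomial in $1/\nu$ is exactly $H/\sqrt2$.

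Three questions remain open. We have not determined the best constant $C$ in (4.4), and in particular whether it can be taken arbitrarily close to $\sqrt2$. Just above the threshold, at $\kappa=\sqrt2e^\lambda$, our bounds on $\nu\ln N$ as $\nu\to0$ have orders $\lambda^2$ and $\lambda$. Finally, our lower bounds apply to the constrained composite problem of [4], which contains (1.1), but our upper bound is proved only for (1.1).
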